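# Universal 2-Local Hamming Weight Preserving Circuits on Arbitrary Graphs at Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuits that conserve Hamming weight confine a variational search to a subspace of dimension $d_k=\binom nk$. Yan et al. characterized the two-qubit generators that are universal on all these subspaces under full and ring connectivity, without proving a bound on circuit length. We decide universality for every generator in their family, every connected graph on at least three qubits, and each individual weight. We then prove that whenever a generator is universal, every unitary on the subspace is an exact product of $O(d_k^2)$ of its gates. No ancillas are used, and the constant is independent of the graph, $n$ and $k$. For $2\le k\le n-2$, every state is reached with $O(d_k)$ gates. For generators universal on a path, the corresponding depths are $O(d_k^2/n)$ and $O(d_k/n)$. All four bounds are optimal up to constant factors.

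**Index Terms:** Quantum Machine Learning, Quantum Circuit Synthesis, Lie Algebra, Turán Systems

## I. Introduction

Most models of electrons in molecules and solids conserve particle number. The Jordan–Wigner encoding turns this quantity into Hamming weight, so a variational algorithm for $k$ particles in $n$ modes needs to explore only $d_k=\binom nk$ dimensions. A Hamming Weight Preserving (HWP) ansatz stays in this subspace by repeating one two-qubit gate with varying angles.

Yan et al. [1] studied a family of such gates with four real coefficients $e,s,r,j$. Their main theorem says that, under full connectivity, a gate is universal for all $n$ and $k$ exactly when $ej\ne0$ or $ers\ne0$. They also treated the ring. Two questions remain. First, a device has a particular coupling graph and a problem has a particular particle number, and one wants a criterion for that pair. Second, a Lie-algebraic criterion does not bound the length of a circuit. The experiments in [1] suggest that about $d_k^2$ parameters reach every unitary and that $O(d_k)$ reach the ground states tested, but neither scaling is proved there.

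This paper answers both questions. Theorem 4 gives a necessary and sufficient condition for every connected graph and every weight. Theorem 9 shows that in every universal case the worst-case gate count is $\Theta(d_k^2)$, and it gives the optimal costs of states and isometries as well. As a consequence, the nearest-neighbor ansatz of [1] is surjective with $O(d_k^2)$ parameters.

The idea is to freeze all but two particles. The remaining two-particle problem has $\Theta(n^2)$ amplitudes and can be solved in depth $O(n)$, which is also the cost of routing and of isolating a pair of basis states. A theorem of Pikhurko on Turán systems covers the whole subspace with $O(d_k/n^2)$ such problems. All results are analytic, and no experiments are used.

## II. Preliminary

### A. Hamming Weight Subspaces and HWP Operators

Let $\mathcal H_k$ be the span of the $n$-bit strings of weight $k$, and write $d=d_k$. We identify a string with the set of its ones. A pair of qubits is *mixed* if it reads $01$ or $10$.

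Following [1], the operators $E_{ab},S_{ab},R_{ab},J_{ab}$ vanish on $|00\rangle,|11\rangle$ and act on the ordered basis $|01\rangle,|10\rangle$ as $I,\sigma^z,\sigma^x,-\sigma^y$, respectively. The generator is
$$H_{ab}=eE_{ab}+sS_{ab}+rR_{ab}+jJ_{ab}. \tag{1}$$
Reversing the pair negates $S$ and $J$ and fixes $E$ and $R$. So does conjugation by the global bit flip $F$. We use the identities
$$E_{ab}=\tfrac12(I-Z_aZ_b),\qquad E-R=I-\mathrm{SWAP},\qquad \exp\big(\tfrac{\mathrm i\pi}2(E-R)\big)=\mathrm{SWAP}, \tag{2}$$
$$\exp\big(\tfrac{\mathrm i\pi}2E_{bc}\big)R_{ab}\exp\big(-\tfrac{\mathrm i\pi}2E_{bc}\big)=-\mathrm iZ_cZ_bR_{ab}=Z_cJ_{ab}, \tag{3}$$
$$\operatorname{Tr}_{\mathcal H_k}H_{ab}=2e\tbinom{n-2}{k-1}. \tag{4}$$

**Definition 1.** Let $G$ be a graph on the qubits. An *$H$-gate* is $\exp(\mathrm i\theta H_{ab})$, where $\theta\in\mathbb R$ and $(a,b)$ is an edge in either orientation. We call $H$ *universal for $(G,k)$* if every unitary on $\mathcal H_k$ is a product of $H$-gates. The *depth* of a circuit counts time steps of disjoint gates.

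A *rotation* in a two-dimensional subspace $\Pi\subseteq\mathcal H_k$ is an element of $SU(\Pi)$, extended by the identity on the rest of $\mathcal H_k$. Constants in $O(\cdot)$ are absolute unless a subscript shows a dependence.

### B. Lie Algebra and Controllability

The dynamical Lie algebra (DLA) of a set of Hermitian operators is the smallest real vector space that contains them and is closed under $\mathrm i[\cdot,\cdot]$.

**Lemma 1** ([2], [3]). *For finitely many Hermitian matrices $K_l$, the finite products of the $\exp(\mathrm i\theta K_l)$ form the connected Lie group $\Gamma$ of their DLA. On each compact Lie subgroup of $\Gamma$, a bounded number of factors suffices.*

For the second statement, note that the products of at most $N$ factors with $|\theta|\le N$ form compact sets exhausting $\Gamma$. By Baire's theorem one of them has an interior point, and finitely many of its translates cover the subgroup.

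Thus Definition 1 is equivalent to the criterion of [1], that the DLA on $\mathcal H_k$ has dimension $d^2$.

On $N$ qubits, let $M_l$ be the space of weight-$l$ vectors annihilated by $\sum_a|0\rangle\langle1|_a$, for $0\le l\le N/2$.

**Lemma 2** ([4]; see also [5]). *The group generated by the gates $\exp(\mathrm i\theta(I-\mathrm{SWAP}))$, restricted to $\bigoplus_lM_l$, contains $\prod_lSU(M_l)$.*

Neighboring pairs on a line suffice, since SWAP is one of these gates. We need only $N=4$ and $N=8$, where Lemma 1 bounds the number of gates by an absolute constant.

### C. Turán Systems

**Lemma 3** (Pikhurko [6, Theorem 1.2 and Lemma 2.3, with $R=2$]). *There is an absolute constant $\mu$ with the following property. For all $2\le k\le n$, there is a family of at most $\mu\binom n{k-2}/\binom k2$ subsets of $\{1,\dots,n\}$, each of size $k-2$, such that every $k$-subset contains a member of the family.*

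## III. Related Works

Subspace controllability of spin chains was studied by Wang, Burgarth and Schirmer [7]. Marvian [8] showed that two-qubit weight-preserving gates generate all weight-preserving unitaries up to phases between sectors. Monbroussou et al. [9] and Stergiou and Sawaya [10] analyzed the expressivity of HWP circuits built from Givens-type rotations, and Reja [11] computed how DLA dimensions depend on connectivity in small systems. The closest result to Theorem 4 is the classification in [1].

The closest quantitative result is due to Bai and Marvian [12]. Using XY and related interactions between arbitrary pairs, they synthesize a weight-preserving unitary supported on $D$ basis states with $O(n^2D^2)$ gates. For a general weight-preserving unitary they obtain $O(4^nn^{3/2})$ gates, and they note the gap of $n^2$ to the parameter count. Theorem 9 and Corollary 12 remove this factor for the gates considered here, even on a line.

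For weight-$k$ state preparation, the ancilla-free construction of Farias et al. [13] uses $O(kd)$ gates. Luo and Li [14] reach $O(d)$ gates with $O(n)$ ancillas. Li et al. [15] reach $O(d)$ gates and depth $O(d)$ with $O(\log k)$ ancillas, or logarithmic depth with $O(d)$ ancillas. We obtain $O(d)$ gates and depth $O(d/n)$ with no ancillas, using only neighboring HWP gates. Resource costs of fermionic and bosonic synthesis are also the subject of the recent preprint [16], with which we attempt no comparison.

*Remarks on borrowed techniques.* Our ladder of controlled swaps adapts the borrowed-bit circuit of Barenco et al. [17]. Combining controls by commutators goes back to Barrington [18]. Breaking the flip symmetry with a reference qubit appears in [12], where the reference is an ancilla. Encoding for exchange-only control comes from [4], and reducing unitaries to state preparation comes from Knill [19]. We also use Givens networks [20], [21] and Youla's normal form [22]. The main new ingredient is the reduction to two particles through a Turán system.

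## IV. Methodology

### A. Theoretical Results for Universality

**Theorem 4.** *Let $G$ be a connected graph on $n\ge3$ vertices, and let $1\le k\le n-1$. Then $H$ is universal for $(G,k)$ if and only if $e\neq0$, $(r,j)\ne(0,0)$, and none of the following holds:*

1. *$s=j=0$ and $r=-e$;*
2. *$s=j=0$, $r=e$, and $G$ is bipartite;*
3. *$s=j=0$ and $2k=n$;*
4. *$s=r=0$, $2k=n$, and $G$ is bipartite.*

Since $FH_{ab}F=H_{ba}$, we assume $k\le n/2$ in the proofs of Sections IV-A and IV-B.

Fix a spanning tree $T$ of $G$ and a proper two-coloring of $T$. Let $D_\varphi$ apply $\operatorname{diag}(1,\exp(\mathrm i\varphi))$ to each qubit of one color. Conjugating all generators by $D_\varphi$ changes neither universality nor worst-case costs. On a pair of equal colors it fixes $E,S,R,J$. On a pair of opposite colors it fixes $E$ and $S$, sends $R$ to $-R$ if $\varphi=\pi$, and sends $J$ to $\pm R$ if $\varphi=\pi/2$. The graph $G$ has an edge with equal colors exactly when it is not bipartite.

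*Proof of necessity.* If $e=0$, all gates have determinant one by (4). If $r=j=0$, they are diagonal.

In case 1, every generator annihilates the uniform superposition, by (2). Conjugation by $D_\pi$ reduces case 2 to case 1.

In case 3, every generator commutes with $F$, which acts on $\mathcal H_{n/2}$ and is not scalar there. The same holds in case 4 after conjugation by $D_{\pi/2}$. ∎

For sufficiency we construct circuits, keeping track of their cost for later use. The first step separates the terms of (1).

**Lemma 5.** *Let $e\ne0$ and $(r,j)\ne(0,0)$. Let $\mathfrak l$ be the DLA of $H_{ab},H_{ba},H_{bc},H_{cb}$ on three qubits.*

*(a) If at least two of $r,j,s$ are nonzero, $\mathfrak l$ contains $E_{ab},S_{ab},R_{ab},J_{ab}$.*

*(b) If $s=r=0$, it contains $E_{ab},J_{ab}$.*

*(c) If $s=j=0$ and $r\ne\pm e$, it contains $E_{ab},R_{ab}$.*

*Proof.* On both edges, $\mathfrak l$ contains $H^+=eE+rR$ and $H^-=sS+jJ$. This proves (b).

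For (a), first let $r\ne0$. Then $H^-$ and $\mathrm i[H^+,H^-]=r\,\mathrm i[R,H^-]$ are nonzero orthogonal elements of $\operatorname{span}(R,J,S)\cong\mathfrak{su}(2)$. They generate this span, and $H^+$ then gives $E$. If $r=0$, then $E_{ab},E_{bc}\in\mathfrak l$, and
$$[E_{bc},[E_{bc},H^-_{ab}]]=jJ_{ab}.$$
This gives $J_{ab}$, then $S_{ab}$, and their bracket gives $R_{ab}$.

For (c), restrict to weight one:
$$H_{ab}=\begin{pmatrix}e&r&0\\r&e&0\\0&0&0\end{pmatrix},\qquad H_{bc}=\begin{pmatrix}0&0&0\\0&e&r\\0&r&e\end{pmatrix}.$$
The first matrix has distinct eigenvalues $e\pm r,0$, with eigenvectors $(1,\pm1,0)$ and $(0,0,1)$. The second couples the last eigenvector to both others. Hence the action is irreducible.

An irreducible subalgebra of $\mathfrak u(3)$ is the sum of a center consisting of scalars and either $\mathfrak{su}(3)$ or a spin-one copy of $\mathfrak{su}(2)$. In the latter case the traceless part of every element is singular. However,
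$$\det\big(H_{ab}+H_{bc}-\tfrac{4e}3I\big)=\tfrac{2e}{27}(e^2+9r^2)\ne0.$$
Since the generators also have nonzero trace, the restriction is all of $\mathfrak u(3)$.

Finally, $E_{ab}$, $R_{ab}$ and all elements of $\mathfrak l$ commute with $F$ and vanish on weights zero and three. Such operators are determined by their restriction to weight one. This proves (c). ∎

Next we replace $G$ by a line. The cube of a tree has a Hamiltonian path [23], so we can number the qubits so that consecutive ones are at distance at most three in $T$.

**Definition 2.** On consecutive qubits, an *exchange gate* is $\exp(\mathrm i\theta(E-R))$. A *special gate* is $\exp(\mathrm i\theta E)$ or, only when $2k=n$, $\exp(\mathrm i\theta J)$. A *round* is a circuit of these gates with depth at most $n$ and at most $n$ special gates.

A circuit of depth $O(n)$ with $O(n)$ special gates splits into $O(1)$ rounds. Any permutation of the qubits takes one round, by odd–even transposition sort and (2).

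**Lemma 6.** *Assume the conditions of Theorem 4. After conjugating the generators by a suitable $D_\varphi$, every round is a product of $O_H(n^2)$ $H$-gates. If the conditions also hold with $T$ in place of $G$, and $T$ has maximum degree $\Delta$, this product can be given depth $O_{H,\Delta}(n)$.*

*Proof.* Call $K$ *available* on an edge if every $\exp(\mathrm i\theta K)$ is exactly a product of $O_H(1)$ $H$-gates on that edge and at most one adjacent edge of $T$. Let $\varepsilon$ be an edge with equal colors, if one exists. Lemmas 1 and 5 give the following exhaustive table.

| Coefficients | $\varphi$ | Available on each edge of $T$ | Used on $\varepsilon$ |
|---|---|---|---|
| at least two of $r,j,s$ nonzero | $0$ | $E,S,R,J$ | nothing |
| $s=j=0$, $r\ne\pm e$ | $0$ | $E,R$ | nothing |
| $s=r=0$ | $\pi/2$ | $E,R$ | $J$, if $2k=n$ |
| $s=j=0$, $r=e$ | $\pi$ | $E-R$ | $E+R$ |

In the second and fourth rows $2k\ne n$, so $J$ is not required. Whenever $\varepsilon$ is used, the hypotheses say that $G$ is not bipartite, so $\varepsilon$ exists. The operator listed for it is available there directly from the two commuting orientations of $H$.

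In every row $E-R$, and hence SWAP, is available throughout $T$. An exchange gate therefore costs $O_H(1)$: bring its qubits together with at most two swaps, apply it, and swap back.

A special gate is implemented in the same way unless it needs $\varepsilon$. In that case, move its two qubits to $\varepsilon$ and back with $O(n)$ swaps. In the fourth row we also use $E=\frac12(E+R)+\frac12(E-R)$, whose summands commute. A round has at most $n^2$ gates and at most $n$ special gates, so it costs $O_H(n^2)$.

If the conditions hold for the bipartite graph $T$, then $\varepsilon$ is never used. The simulation of a gate on $(a,a+1)$ stays within distance four of $a$ in $T$. It therefore overlaps only $O_\Delta(1)$ other simulations from the same time step. Greedy coloring schedules that step in depth $O_{H,\Delta}(1)$. ∎

From now on it suffices to count rounds. A *pair gate* is any two-qubit unitary that fixes $|00\rangle$ and $|11\rangle$. A *sweep* on a set $Q$ of qubits is a sequence of $O(n)$ pair gates such that, in some ordering of $Q$, any two successive gates lie in a common interval of length $O(1)$. For an operator $V$ on $Q$ and a qubit $c\notin Q$, put
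$$\widetilde V=|0\rangle\langle0|_c\otimes V+|1\rangle\langle1|_c\otimes F_QVF_Q,$$
where $F_Q$ flips all of $Q$. The map $V\mapsto\widetilde V$ is multiplicative.

**Lemma 7.** *(a) If $V$ is a sweep, then $\widetilde V$ takes $O(1)$ rounds. If $2k=n$, so does $V$.*

*(b) Let $u\in SU(2)$ act on the mixed states of a pair, controlled on prescribed values of $q\ge1$ other qubits. This operator is a product of $O(q^2)$ pair gates on these $q+2$ qubits.*

*Proof.* (a) By Euler angles, a pair gate is a product of four exponentials of $E$, $R$ and $J$. Those of $R$ come from $E$ and $E-R$. If $2k=n$, permute $Q$ into the order of the sweep, apply each pair gate using $O(1)$ exchange and special gates, and undo the permutation.

To obtain $\widetilde V$, replace each $J_{ab}$ by $Z_cJ_{ab}$. By (3), this needs only $E$ and $R$. Keep $c$ next to the current gate, which costs $O(1)$ swaps per gate, and restore the order at the end.

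(b) For $q=1$, identity (3) gives $\exp\big(\frac{\mathrm i\theta}2(I\pm Z_c)J_{ab}\big)$, and conjugation by a pair gate gives every $u$. For $q>1$, write $u=vwv^{-1}w^{-1}$ in $SU(2)$. Control $v$ on one half of the $q$ qubits and $w$ on the other half. This gives four subproblems with at most $\lceil q/2\rceil$ controls, and hence $O(q^2)$ gates. ∎

**Lemma 8.** *For distinct strings $x,y$ of weight $k$, every rotation in $\operatorname{span}(|x\rangle,|y\rangle)$ is implemented on $\mathcal H_k$ by $O(1)$ rounds.*

*Proof.* Match $x\setminus y$ with $y\setminus x$, and match the common ones with common zeros. This is possible because $2k\le n$. We obtain disjoint ordered pairs $p_1,\dots,p_k$ on which $x$ reads $10$, while $y$ reads $01$ on $p_1,\dots,p_l$ and $10$ on the rest. Let $Q$ be their union.

We first build, from $O(1)$ sweeps, the operator $V$ that performs the rotation on $x|_Q,y|_Q$ and fixes every other string on $Q$. Lemma 7(b) with $u=\mathrm i\sigma^x$ implements controlled swaps up to phases on basis strings. These phases will not matter, because we use such circuits only to conjugate diagonal operators or the whole rotation group of a coordinate plane.

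*Case $l=1$.* Divide $p_2,\dots,p_k$ into two groups whose sizes differ by at most one. Write the first group as $q_1,\dots,q_h$, and suppose $h\ge1$. Choose distinct $w_1,\dots,w_{h-1}$ from the second group, and set $w_h=p_1$.

Let $g_1$ swap the bits of $w_1$ if $q_1$ reads $10$. For $i>1$, let $g_i$ swap the bits of $w_i$ if $q_i$ reads $10$ and the first bit of $w_{i-1}$ is one. Define permutations of strings by
$$L_0=\mathrm{id},\qquad L_1=g_1,\qquad L_i=g_iL_{i-1}g_i\quad(i>1).$$
Each is a sweep in the order $q_1,w_1,q_2,w_2,\dots$.

For each $m\le i$, the permutation $L_i$ swaps $w_m$ exactly when $q_1,\dots,q_m$ read $10$ and $w_1,\dots,w_{m-1}$ are mixed. This follows by induction. The two copies of $g_i$ cancel unless $q_i$ reads $10$ and $L_{i-1}$ changes the first bit of $w_{i-1}$. That bit changes exactly when $w_{i-1}$ is mixed and is swapped.

Swapping the $w_m$ does not affect these conditions. Hence $\tau_1=L_hL_{h-1}$ acts only on $p_1$, and swaps it when $f_1=1$, where $f_1$ is the indicator of the condition for $m=h$. If $h=0$, take $f_1=1$ and let $\tau_1$ be the plain swap of $p_1$. Exchanging the roles of the groups gives $\tau_2$ and $f_2$. The product $f_1f_2$ indicates that all of $p_2,\dots,p_k$ read $10$.

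Conjugation by $\tau_i$ multiplies $S_{p_1}$ by $(-1)^{f_i}$, and
$$4f_1f_2=1-(-1)^{f_1}-(-1)^{f_2}+(-1)^{f_1+f_2}.$$
So $\exp(\mathrm i\theta f_1f_2S_{p_1})$ is a product of four conjugates of $\exp(\pm\mathrm i\theta S_{p_1}/4)$, by $\mathrm{id},\tau_1,\tau_2,\tau_1\tau_2$. A further conjugation by a pair gate on $p_1$ gives any required $V$.

*Case $l>1$.* For $i=l,l-1,\dots,2$ in turn, swap $p_i$ if $p_{i-1}$ reads $01$. This sweep fixes $x$ and sends $y$ to the string differing from $x$ only on $p_1$. Conjugating by it reduces to the first case.

If $2k=n$, Lemma 7(a) now implements $V$. Otherwise choose $c\notin Q$ and implement $\widetilde V$. Both $V$ and $F_QVF_Q$ fix all strings whose weight on $Q$ is not $k$. Every remaining string of total weight $k$ vanishes outside $Q$, and in particular at $c$. So $\widetilde V$ is the required rotation on $\mathcal H_k$. ∎

*Proof of sufficiency in Theorem 4.* By Lemmas 6 and 8, the $H$-gates generate all rotations in coordinate planes, and therefore $SU(d)$. By (4), a single $H$-gate can have any determinant. ∎

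Requiring universality for all $n\ge3$ and all $k$ on complete graphs gives $ej\ne0$ or $ers\ne0$, the main theorem of [1]. On rings it gives $e\ne0$ with at least two of $r,j,s$ nonzero, which is their corollary. Case 1 also supplies an exception missing from their table of DLA dimensions, which lists $d_k^2$ for all $er\ne0$, $s=j=0$ and $k<n/2$.

### B. Theoretical Results for Circuit Size and Depth

A *$t$-frame* is an ordered list of $t$ orthonormal vectors in $\mathcal H_k$.

**Theorem 9.** *Let $G,n,k$ be as in Theorem 4, and let $H$ be universal for $(G,k)$.*

*(a) Every unitary on $\mathcal H_k$ is a product of $O_H(d^2)$ $H$-gates.*

*(b) If $2\le k\le n-2$ and $1\le t\le d$, every $t$-frame can be mapped to every other by $O_H(td)$ $H$-gates.*

*(c) If $H$ is universal for $(T,k)$, where $T$ is a spanning tree of maximum degree $\Delta$, these circuits can also be given depths $O_{H,\Delta}(d^2/n)$ and $O_{H,\Delta}(td/n)$.*

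*(d) From a fixed $t$-frame, almost every target $t$-frame requires at least $td$ gates and depth at least $2td/n$. Thus (a)–(c) are optimal up to constants.*

The proof rests on a construction for one and two particles. It needs $\Theta(n^2)$ gates, but $O(1)$ rounds contain only $O(n)$ special gates. An encoding lets exchange gates do the rest.

**Lemma 10.** *Let $B,B',\{c\}$ be disjoint sets of qubits with $|B|=|B'|=b\ge4$. Each of the following is achieved in $O(1)$ rounds by a unitary $P$ on their union that fixes the all-zero string.*

*(a) Given $u\in SU(b)$, $P$ acts on weight one as $u$ on $B$ and as the identity on $B'\cup\{c\}$.*

*(b) Given a unit vector $\phi$ in the span of the two-element subsets of $B$, $P$ maps one such subset to $\phi$.*

*Proof.* We first give circuits of depth $O(b)$ on $B=\{1,\dots,b\}$ alone. Their gates act on two or four consecutive sites, preserve weight, and have determinant one on each weight space.

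For (a), use Givens elimination on neighboring rows [20], starting each column two steps after the previous one. The remaining diagonal matrix has determinant one and takes two further steps. This writes $u$ as $O(b)$ layers of $SU(2)$ pair gates on neighboring sites.

Identify $\{p,q\}$, for $p<q$, with $v_p\wedge v_q$, where $v_1,\dots,v_b$ is the standard basis of $\mathbb C^b$. A neighboring $SU(2)$ pair gate acts on weight two as the exterior square of its action on weight one. Hence the circuit for $u$ acts on weight two as $\wedge^2u$.

For (b), Youla's theorem [22] says that every complex antisymmetric matrix is unitarily congruent to a direct sum of $2\times2$ blocks and a zero block. Thus
$$\phi=(\wedge^2u)\sum_{i=1}^{\lfloor b/2\rfloor}\lambda_i\,v_{2i-1}\wedge v_{2i}.$$
Absorbing a phase into the $\lambda_i$, we may take $u\in SU(b)$. Starting from $\{1,2\}$, prepare the sum by successive $SU(2)$ rotations between $1100$ and $0011$ on sites $2i-1,\dots,2i+2$. Then apply the circuit for $u$.

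We now simulate either circuit. Pair each $i\in B$ with its own $i'\in B'$, and order the qubits $1,1',2,2',\dots$. Let $W$ be the sweep that applies
$$|10\rangle\mapsto\frac{|10\rangle-|01\rangle}{\sqrt2},\qquad |01\rangle\mapsto\frac{|10\rangle+|01\rangle}{\sqrt2}$$
to every pair $(i,i')$. When $B'$ is zero, $W$ encodes a zero of $B$ as $|00\rangle$ and a one as a singlet.

A gate on two or four sites corresponds to a window of four or eight qubits. The lowering operator annihilates both $|00\rangle$ and the singlet, so the code words of weight $l$ in the window lie in $M_l$. Extend the encoded gate by the identity on the orthogonal complement of the code in each $M_l$. The result lies in $\prod_lSU(M_l)$, so it takes $O(1)$ exchange gates by Lemmas 1 and 2.

The encoded circuit $C$ thus consists of exchange gates and has depth $O(n)$, including the permutations that arrange and restore the qubits. By Lemma 7(a), $P=\widetilde W^{-1}C\widetilde W$ takes $O(1)$ rounds. It acts as the original circuit whenever $B'$ and $c$ are zero.

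It remains to check the identity action in (a). A particle on $c$ leaves all other qubits zero, so it is fixed. A particle on $i'$ is mapped by $W$ to a triplet. In any window containing that pair, the triplet is orthogonal to the code. It is therefore the sum of a vector of $M_1$ orthogonal to the code and a multiple of the uniform weight-one vector. The first is fixed by construction, and the second is fixed by every exchange gate. ∎

*Proof of Theorem 9.* By Lemma 6, it suffices to use $O(d^2/n^2)$ rounds in (a) and $O(td/n^2)$ rounds in (b). In (a), which includes the case $t=d$ of (b), one $H$-gate first reduces the target to determinant one.

If $n<40$, then $d$ is bounded, and Givens elimination with Lemma 8 takes $O(1)$ rounds. Assume from now on that $n\ge40$.

Suppose $k=1$. Divide the qubits into six nearly equal parts. Block Givens elimination, using 15 special unitaries each supported on two parts, makes the target block triangular and hence block diagonal. Five more such factors remove the diagonal blocks in turn, each passing a determinant to the next block. Lemma 10(a) implements each factor, because a union $B$ of two parts satisfies $2|B|+1\le n$. The total is $O(1)=O(d^2/n^2)$ rounds.

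Now suppose $2\le k\le n/2$, and put $m=n-k+2$. Then $m\ge22$, $m>n/2$ and $d\ge\binom n2$.

*Step 1: covering the basis.* For each set $A$ in the family of Lemma 3, divide its complement into six nearly equal parts. Each of the 15 unions $B$ of two parts defines a *tile*
$$\{A\cup\{p,q\}:p,q\in B,\ p\ne q\}.$$
The tiles cover all strings of weight $k$. Their number is at most
$$15\mu\frac{\binom n{k-2}}{\binom k2}=15\mu\frac d{\binom m2}=O(d/n^2). \tag{5}$$
Also $6\le|B|\le(m+5)/3$, so $2|B|+3\le m$.

*Step 2: one tile.* Let $\phi$ be a unit vector supported in a tile, and let $z$ be a weight-$k$ string outside the support of $\phi$. We claim that every rotation in $\operatorname{span}(\phi,|z\rangle)$ takes $O(1)$ rounds.

Outside $A\cup B$ there is room for a set $B'$ of size $|B|$, a qubit $c$, and two more qubits. Let $y$ consist of $A$ and these last two qubits. Lemma 10(b) gives a circuit $P$ and a string $x$ in the tile with
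$$P|x\rangle=\phi,\qquad P|y\rangle=|y\rangle.$$
Conjugating the rotations of Lemma 8 by $P$ gives every rotation in $\operatorname{span}(\phi,|y\rangle)$. The action of $P$ on other strings cancels in this conjugation, so $P$ needs no controls.

If $z\ne y$, conjugate again by a rotation in $\operatorname{span}(|y\rangle,|z\rangle)$ that sends $|y\rangle$ to $|z\rangle$. It fixes $\phi$, because neither string lies in the support of $\phi$. This proves the claim.

*Step 3: one vector.* Fix a unit vector $\psi\in\mathcal H_k$ and a weight-$k$ string $z$. Assign every other string to one tile containing it. This gives
$$\psi=\alpha|z\rangle+\sum_i\phi_i,$$
where the summands have disjoint supports and each $\phi_i$ is supported in a tile. For each nonzero $\phi_i$ in turn, rotate in $\operatorname{span}(\phi_i,|z\rangle)$ so that all the amplitude in this plane moves to $z$. The other summands are unaffected.

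By (5) and Step 2, $O(d/n^2)$ rounds map $\psi$ to a multiple of $|z\rangle$. This circuit fixes every basis vector other than $|z\rangle$ that lies outside the support of $\psi$.

*Step 4: one plane.* Let $\psi_1,\psi_2$ be an orthonormal basis of a plane $\Pi$, and choose strings $z\ne z'$. Apply Step 3 to $\psi_1$ and $z$. The image of $\psi_2$ is then orthogonal to $|z\rangle$, so applying Step 3 to this image and $z'$ fixes $|z\rangle$.

The composite maps $\Pi$ onto $\operatorname{span}(|z\rangle,|z'\rangle)$. By Lemma 8 and conjugation, every rotation in $\Pi$ takes $O(d/n^2)$ rounds.

*Step 5: frames.* Suppose the first $i-1$ vectors already match their targets, where $i\le d-1$. The current $i$th vector and its target lie in the orthogonal complement of the matched vectors, which has dimension at least two. Choose a plane in this complement that contains both. Since $SU(2)$ is transitive on unit vectors, one rotation matches the $i$th vector and fixes the earlier ones.

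Thus $t$ rotations suffice for $t<d$. For a target in $SU(d)$, the first $d-1$ columns determine the last. In both cases the total is $O(td/n^2)$ rounds, which proves (a)–(c).

For (d), the $t$-frames form a manifold of dimension $2td-t^2\ge td$. There are finitely many placements of $N$ gates, and each gives a smooth map from $\mathbb R^N$ to this manifold. If $N<td$, all their images have measure zero. A time step contains at most $n/2$ gates, which gives the depth bound. ∎

The depth bound for frames cannot extend to $k=t=1$: moving one particle across a path takes $n-1$ steps, whereas $d/n=1$.

### C. HWP Ansätze with Optimal Parameter Count

The circuits above depend on the target, but the depth bound makes them fit into one fixed architecture. Consider the nearest-neighbor ansatz on a path or ring. Each layer applies one independently parameterized $H$-gate to every edge, in any fixed order, and successive layers use opposite orientations.

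**Corollary 11.** *Suppose $H$ is universal for weight $k$ on the path with $n\ge3$ vertices. With $O_H(d^2/n)$ layers, and hence $O_H(d^2)$ parameters, the ansatz realizes every unitary on $\mathcal H_k$. If $2\le k\le n-2$, then with $O_H(d/n)$ layers, and hence $O_H(d)$ parameters, it maps any fixed unit vector of $\mathcal H_k$ to every other.*

*Proof.* Apply Theorem 9(c) to the path. Each time step fits into two successive layers, with the unused angles set to zero. ∎

The BS gate of [1] has $erj\ne0$, so it satisfies the hypothesis for every $n\ge3$ and $1\le k\le n-1$. Corollary 11 therefore proves, up to constants, both parameter scalings observed in [1].

The construction also controls all particle numbers at once. The determinant constraint below is of the type found in [8]; the new part is the cost.

**Corollary 12.** *Let $e\ne0$, let at least two of $r,j,s$ be nonzero, and let $G$ be a path with $n\ge3$ vertices. A weight-preserving unitary $U=\bigoplus_{k=0}^nU_k$ is a product of $H$-gates if and only if, for some real $\alpha$,*
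$$\det U_k=\exp\Big(\mathrm i\alpha\tbinom{n-2}{k-1}\Big)\qquad(0\le k\le n),$$
*where the binomial is zero for $k=0,n$. Every such $U$ takes $O_H(4^n/\sqrt n)$ gates and depth $O_H(4^n/n^{3/2})$. Both bounds are optimal up to constants.*

*Proof.* Necessity follows from (4). Conversely, one $H$-gate reduces the problem to $\det U_k=1$ for all $k$. By the argument of Step 5, each $U_k$ is then a product of at most $d_k-1$ rotations.

Fix one such rotation, and choose weight-$k$ strings $z,z'$ that differ on exactly one pair. Theorem 9 gives a circuit $P$ of depth $O_H(d_k/n+n)$ that maps the plane of the rotation onto $\operatorname{span}(|z\rangle,|z'\rangle)$. Here we use $t=2$ when $2\le k\le n-2$, and the bound for unitaries otherwise.

Let $\Lambda$ be the appropriate $SU(2)$ gate on that pair, controlled on the common values of $z,z'$ at all other qubits. By Lemma 7(b), Lemma 5(a) and routing, $\Lambda$ takes $O_H(n^3)$ $H$-gates. Then $P^{-1}\Lambda P$ is the required rotation on $\mathcal H_k$ and the identity on every other sector.

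The total depth is
$$O_H\Big(\sum_kd_k\big(d_k/n+n^3\big)\Big)=O_H\Big(\tfrac1n\tbinom{2n}n+2^nn^3\Big)=O_H(4^n/n^{3/2}),$$
and the gate count is at most $n/2$ times the depth. The group $\prod_kSU(d_k)$ has dimension $\binom{2n}n-n-1$, so the argument for Theorem 9(d) gives matching lower bounds. ∎

## V. Conclusion

We have classified the universal generators of the form (1) for every connected graph on at least three qubits and every particle number. In each universal case, exact synthesis meets the parameter-counting bound up to a factor that depends only on the generator. The depth is optimal as well whenever the generator is universal on a spanning tree of bounded degree.

Our constants come partly from compactness and are not explicit, so the threshold near $d_k^2$ seen in [1] is established only in order of magnitude. The results show that suitable parameters exist, but not that gradient descent finds them. We have also kept the definition of universality used in [1], and have not classified the generators with $e=0$ that are universal only up to a global phase.
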